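# A Direct Lyapunov Proof of Source Rate Convergence Under Weighted Backpressure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Stai, Papavassiliou, and Baras for weighted backpressure with primal-dual congestion control. The setting is theirs: smooth strongly concave utilities scaled by $K$, a step size proportional to $1/K^2$, feasible routes, no packet dropping, and possibly time-varying weights in $[w_{\min},w_{\max}]\subset(0,\infty)$. The minimum source rate is zero or sufficiently small. Our Lyapunov function reads the queues one slot later than the source rates. A single drift inequality then gives both an $O(K)$ bound on the queues and the bound on the time-averaged squared distance from the optimal rates. No convergence theory for approximate subgradient methods is needed. The same argument bounds that distance explicitly by $O(1/K)+O(1-w_{\min}/w_{\max})$.**

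***Index Terms*—Backpressure, congestion control, Lyapunov drift, network utility maximization, wireless multihop networks.**

## I. INTRODUCTION

Wireless multihop networks must decide how fast each source may send, where packets go next, and which links may transmit together. Network utility maximization (NUM) treats these decisions jointly. It leads to a congestion controller at each source, coupled through the queue lengths to backpressure (BP) scheduling and routing.

Conventional BP sees only congestion. To account for delay, trust, or cost, Stai, Papavassiliou, and Baras [1] multiply each queue difference by a weight attached to its link and destination. Their main result [1, Theorem 2] places the source rates, in time average, in a neighborhood of the NUM optimum. Its proof interprets the queues as an inexact subgradient iteration, applies an external convergence theorem to locate them near the optimal Lagrange multipliers, and transfers this information back to the rates.

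### A. Paper Contribution and Structure

We show that the queues need not be located at all. Under the assumptions of Section III and with step size $a/K^2$, one drift inequality (Lemma 2) is applied to three comparison points:

1. The lowest allowed rate vector gives the $O(K)$ queue bound (Theorem 1).
2. The optimal rate vector gives the convergence bound of [1] (Theorem 2(a)).
3. A point between the two gives an explicit bound whose residual term vanishes for equal weights (Theorem 2(c)).

We also prove the growth and monotonicity estimate that accompanies the theorem in [1] (Theorem 2(b)). The proofs use only elementary convexity and compactness. They require no auxiliary optimization problem, no strong duality, and no lemma from earlier work.

Section II discusses earlier work, and Section III fixes the model. Section IV presents the algorithm, the drift inequality, and queue stability. Section V treats convergence, Section VI draws consequences for the choice of weights, and Section VII concludes.

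## II. RELATED WORK

BP is due to Tassiulas and Ephremides [2]. Eryilmaz and Srikant [3] analyze it together with the primal-dual controller used here, for equal weights. The authors of [1] adapt the stability argument of [3]. For convergence they add a second, conservative NUM problem and a theorem on approximate subgradient projection methods (see Kiwiel [4]). The observation that weighted BP achieves a fraction $w_{\min}/w_{\max}$ of the maximum weight also underlies [1].

Our argument belongs to the drift-plus-penalty method [5]. The comparison of an imperfect scheduler with a scaled capacity region appears in [5] and in Lin and Shroff [6]. That slightly outdated queue values cost only an additive constant is likewise known [7].

The closest technique is that of Yu, Neely, and Wei [8, Lemmas 4 and 8], who combine the projection inequality for a gradient step with a quadratic queue drift. A proximal term is also used in the modified BP algorithm of [9]. The virtual queues of [8] are updated with the *new* primal iterate, which makes the cross terms cancel. In [1], the physical queues receive the *old* one. Here we recover the cancellation, up to a constant, by staggering the Lyapunov function in time, and we leave the algorithm unchanged.

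## III. SYSTEM MODEL AND PROBLEM FORMULATION

The copy of [1] available for this work lacked its formulas. The model and theorem are therefore restated in our notation from its prose, following the standard forms in [3], [4]. We do not compare numerical constants with those of [1].

### A. System Model and Assumptions

There are $N$ nodes, and time is slotted. Node $i$ holds a queue $q_i^d(t)\ge0$ for each destination $d\ne i$, and $q_d^d=0$. Vectors are indexed by these pairs $(i,d)$, inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

*Service.* In each slot one of finitely many independent sets of links is active, each with a given matrix of link rates. Traffic for $d$ may move from $i\neq d$ only to a set $\mathcal N(i,d)$ of permitted neighbors. Routing is feasible: every node has a permitted path to every destination, and each link has rate at least $r>0$ in some independent set.

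Let $\mathcal M$ consist of the arrays $\mu=(\mu_{ij}^d)\ge0$ that use only permitted hops and whose link totals $\sum_d\mu_{ij}^d$ are dominated by a convex combination of the rate matrices. This set is compact and convex, and is closed under decreasing entries toward zero. Put

$$\mathrm{out}(\mu)_i^d=\sum_j\mu_{ij}^d,\qquad \mathrm{in}(\mu)_i^d=\sum_j\mu_{ji}^d,\qquad s(\mu)=\mathrm{out}(\mu)-\mathrm{in}(\mu).$$

The capacity region is the compact convex set

$$\Lambda=\{y\ge0:\ y\le s(\mu)\text{ for some }\mu\in\mathcal M\}.$$

*Sources.* The rate vector $\lambda(t)$ lies in the box $X$ defined by $0\le\lambda_{\min}\le\lambda_i^d\le\lambda_{\max}$ at source–destination pairs and $\lambda_i^d=0$ elsewhere. Let $\ell$ be the lowest corner of $X$. Each utility $U_i^d$ is increasing and twice differentiable on $[\lambda_{\min},\lambda_{\max}]$, with $(U_i^d)''\le-m<0$. Write

$$U(\lambda)=\sum U_i^d(\lambda_i^d),\qquad G=\max_X\|\nabla U\|,\qquad \Delta=\max_XU-U(\ell).$$

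*Queues.* If $\mu(t)\in\mathcal M$ is the offered service and $\tilde\mu(t)$ the traffic actually carried, with $0\le\tilde\mu(t)\le\mu(t)$, then

$$q(t)+\lambda(t)-s(\tilde\mu(t))\ \le\ q(t+1)\ \le\ [q(t)-\mathrm{out}(\mu(t))]^++\mathrm{in}(\mu(t))+\lambda(t).\tag{1}$$

The right inequality is the usual queue recursion. The left one says that packets are not dropped. The initial state is arbitrary. Define

$$C=\max_{\lambda\in X,\ \mu\in\mathcal M}\|\lambda+\mathrm{out}(\mu)+\mathrm{in}(\mu)\|.$$

By componentwise comparison, for all $\lambda,x\in X$ and $\mu\in\mathcal M$,

$$\|\lambda\|,\quad \|\lambda-x\|,\quad \|s(\mu)\|,\quad \|s(\mu)-\lambda\|,\quad \|q(t+1)-q(t)\|\ \le\ C.\tag{2}$$

*Weights.* The weights vary arbitrarily subject to $0<w_{\min}\le w_{ij}^d(t)\le w_{\max}$. We abbreviate $w=w_{\max}$ and $\rho=w_{\min}/w_{\max}$. We assume that

$$\ell\in\theta\Lambda\quad\text{for some fixed }\theta\in[0,\rho).\tag{3}$$

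When $\lambda_{\min}=0$, this holds automatically with $\theta=0$. A small positive $\lambda_{\min}$ is allowed so that logarithmic utilities are covered.

### B. Problem Formulation

For $K>0$, the NUM problem is

$$\text{maximize } KU(\lambda)\quad\text{subject to }\lambda\in X\cap\Lambda.$$

Its solution $\lambda^*$ is unique and does not depend on $K$. First-order optimality gives

$$\nabla U(\lambda^*)\cdot(y-\lambda^*)\le0\qquad\text{for all }y\in X\cap\Lambda.\tag{4}$$

## IV. CROSS-LAYER ALGORITHM

### A. Constrained Backpressure With Queue Difference Scaling

Fix $a>0$ and let $\alpha=a/K^2$. In slot $t$, the algorithm CBP_QDS of [1] proceeds as follows.

1. Each link $(i,j)$ selects a permitted destination that maximizes $w_{ij}^d(t)\,(q_i^d(t)-q_j^d(t))$. Let $P_{ij}$ be the positive part of this maximum, or zero if no destination is permitted.
2. An independent set maximizing the sum of link rate times $P_{ij}$ is activated. Each active link with $P_{ij}>0$ offers its rate to its selected destination. This defines $\mu(t)$.
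3. With $\Pi_X$ the projection onto $X$, the sources set

$$\lambda(t+1)=\Pi_X\big[\lambda(t)+\alpha\big(K\nabla U(\lambda(t))-w\,q(t)\big)\big].\tag{5}$$

Write $s(t)=s(\mu(t))$ and $h(q)=\max_{\mu\in\mathcal M}q\cdot s(\mu)$. By the definition of $\Lambda$,

$$q\cdot x\le\gamma\,h(q)\qquad\text{for }q\ge0,\ \gamma\ge0,\ x\in\gamma\Lambda.\tag{6}$$

**Lemma 1:** In every slot, $q(t)\cdot s(t)\ge\rho\,h(q(t))$. Moreover, $h(q)\ge\eta\|q\|$ for all $q\ge0$, where $\eta=r/N^2$.

*Proof:* With $z_{ij}^d=q_i^d-q_j^d$ we have $q\cdot s(\mu)=\sum\mu_{ij}^dz_{ij}^d$. At $q=q(t)$, steps 1 and 2 serve only positive differences and maximize $\sum w_{ij}^d(t)\mu_{ij}^d(z_{ij}^d)^+$ over $\mathcal M$. Hence, for every $\mu\in\mathcal M$,

$$w\,q\cdot s(t)\ \ge\ \sum w_{ij}^d(t)\,\mu_{ij}^d(t)\,z_{ij}^d\ \ge\ \sum w_{ij}^d(t)\,\mu_{ij}^d\,(z_{ij}^d)^+\ \ge\ w_{\min}\,q\cdot s(\mu).$$

For the second claim, the longest queue satisfies $q_i^d\ge\|q\|/N$. Along a simple permitted path from $i$ to $d$, the differences sum to $q_i^d$, so one of them is at least $q_i^d/N$. Serve that link alone at rate $r$. ∎

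### B. Study of the Queue Stability

For a comparison point $x\in X$, define the staggered Lyapunov function

$$V_x(t)=\frac w2\,\|q(t+1)\|^2+\frac1{2\alpha}\,\|\lambda(t)-x\|^2 .$$

**Lemma 2:** Let $B=(3wC^2+aG^2)/2$. For all $x\in X$ and $t\ge1$,

$$V_x(t)-V_x(t-1)\ \le\ B+K\big[U(\lambda(t-1))-U(x)\big]+w\,q(t)\cdot(x-s(t)).\tag{7}$$

*Proof:* For nonnegative numbers, $([q-u]^++v)^2\le q^2+(u+v)^2+2q(v-u)$. Squaring the right inequality of (1) therefore gives

$$\frac w2\big(\|q(t+1)\|^2-\|q(t)\|^2\big)\le\frac{wC^2}2+w\,q(t)\cdot(\lambda(t)-s(t)).\tag{8}$$

Write $\lambda=\lambda(t-1)$, $\lambda'=\lambda(t)$, and $g=K\nabla U(\lambda)-w\,q(t-1)$. Since $\lambda'$ is the projection of $\lambda+\alpha g$ onto $X$, we have $(\lambda'-\lambda)\cdot(\lambda'-x)\le\alpha\,g\cdot(\lambda'-x)$. Equivalently,

$$\frac{\|\lambda'-x\|^2-\|\lambda-x\|^2+\|\lambda'-\lambda\|^2}{2\alpha}\le g\cdot(\lambda'-x).$$

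Split $\lambda'-x=(\lambda-x)+(\lambda'-\lambda)$. Concavity and Young's inequality give

$$K\nabla U(\lambda)\cdot(\lambda'-x)\le K[U(\lambda)-U(x)]+\frac{\alpha K^2G^2}{2}+\frac{\|\lambda'-\lambda\|^2}{2\alpha}.$$

Since $\alpha K^2=a$, it follows that

$$\frac{\|\lambda'-x\|^2-\|\lambda-x\|^2}{2\alpha}\le\frac{aG^2}2+K[U(\lambda)-U(x)]-w\,q(t-1)\cdot(\lambda(t)-x).\tag{9}$$

Add (8) and (9). The terms containing queues sum to

$$w\,q(t)\cdot(x-s(t))+w\,\big(q(t)-q(t-1)\big)\cdot(\lambda(t)-x),$$

and the last product is at most $wC^2$ by (2). ∎

Without the staggering, the usual estimate leaves a term of order $\alpha\|q(t)\|^2$, which requires a separate bound on the queues. No such term occurs in (7).

**Theorem 1:** Under the assumptions of Section III, with $\alpha=a/K^2$,

$$\limsup_{t\to\infty}\|q(t)\|\ \le\ Q:=\frac{B+K\Delta}{\eta\,(w_{\min}-\theta w_{\max})}+C+\frac{CK}{\sqrt{a\,w_{\min}}}.$$

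In particular, the total backlog is eventually $O(K)$ for $K\ge1$.

*Proof:* Take $x=\ell$ and let $\kappa=\eta(w_{\min}-\theta w)>0$. By (3), (6), (7), and Lemma 1,

$$V_\ell(t)-V_\ell(t-1)\le B+K\Delta-\kappa\|q(t)\|.$$

Fix $R>(B+K\Delta)/\kappa$. If $\|q(t)\|>R$, then $V_\ell$ decreases by at least a fixed positive amount. If $\|q(t)\|\le R$, then (2) gives

$$V_\ell(t)\le\frac w2(R+C)^2+\frac{C^2}{2\alpha}.$$

Since $V_\ell\ge0$, the second case occurs at some slot. From then on, the last bound holds by induction. Thus eventually $\|q(t+1)\|\le R+C+C/\sqrt{\alpha w}$. Use $w\ge w_{\min}$ and let $R$ decrease to $(B+K\Delta)/\kappa$. ∎

## V. CONVERGENCE ANALYSIS OF THE CONGESTION CONTROLLER

The quantity to be bounded is

$$E=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|\lambda(t)-\lambda^*\|^2 .$$

In [1], the bound is expressed through the radius $\xi$ of a level set of the dual function, defined in (11) below. Parts (a) and (b) of the next theorem are the statement of [1, Theorem 2], and part (c) is an addition.

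**Theorem 2:** Under the assumptions of Section III, let $K>0$ and $\alpha=a/K^2$. Put $B_1=2B/m$ and $B_2=2wC/m$, which are independent of $K$ and increasing in $w_{\max}$.

(a) The source rates satisfy

$$E\le\frac{B_1}K+\frac{B_2\,\xi}K .$$

(b) The radius satisfies

$$\xi\le\frac{2}{(1-\theta)\eta}\left[\frac{2K\Delta}{w_{\min}}+(2-\rho)\,CQ+\frac{C^2}2\right].$$

This bound is affine in $K$, increasing in $w_{\max}$, and decreasing in $w_{\min}$.

(c) The source rates also satisfy

$$E\le\frac{B_1}K+\frac{2\Delta}{m(1-\theta)}\left(1-\frac{w_{\min}}{w_{\max}}\right).$$

The dual function is needed only to give meaning to $\xi$. For $p\ge0$, let

$$L(\lambda,\mu;p)=KU(\lambda)+w\,p\cdot(s(\mu)-\lambda),\qquad D(p)=\max_{\lambda\in X,\ \mu\in\mathcal M}L(\lambda,\mu;p).$$

Let $D^*$ be the minimum of $D$ and $\mathcal P^*$ its set of minimizers. The error with which the algorithm maximizes $L$ is

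$$\varepsilon(t)=D(q(t))-L(\lambda(t),\mu(t);q(t)),\qquad\varepsilon=\limsup_{t\to\infty}\varepsilon(t).\tag{10}$$

Add the step-size allowance of a subgradient method with step $1/w$ and subgradients bounded by $wC$, and set

$$\delta=\varepsilon+\frac{wC^2}{2},\qquad \xi=\max\{\operatorname{dist}(p,\mathcal P^*):\ p\ge0,\ D(p)\le D^*+\delta\}.\tag{11}$$

Replacing $\varepsilon$ by an upper bound, or adding a margin to the radius, only increases $\xi$. Part (a) therefore covers those conventions as well.

**Proposition 1:** The quantities above are well defined, and

$$\varepsilon\le K\Delta+(2-\rho)\,wCQ,\qquad\frac{\delta}{wC}\ \le\ \xi\ \le\ \frac{2(K\Delta+\delta)}{w(1-\theta)\eta}.$$

Proposition 1 is proved in Appendix A and Theorem 2 in Appendix B.

## VI. CONSEQUENCES FOR THE WEIGHTS' ASSIGNMENT

The term in Theorem 2(c) that persists as $K\to\infty$ depends on the weights only through the ratio $\rho$. It is unaffected by their placement on the links or their variation in time. Two cases illustrate this.

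*1) Equal weights:* Here $\rho=1$, so $E\le B_1/K$. By Jensen's inequality, the time average of $\|\lambda(t)-\lambda^*\|$ is asymptotically at most $\sqrt{B_1/K}$. This is the order obtained for conventional BP in [3].

*2) Logarithmic utilities:* Suppose that $F$ flows have utility $\log\lambda_i^d$, with $\lambda_{\min}>0$ satisfying (3) and $\rho\lambda^*\in X$. Then $m=\lambda_{\max}^{-2}$. Taking $x=\rho\lambda^*$ in (14) of Appendix B gives

$$E\le\frac{B_1}{K}+2F\lambda_{\max}^2\log\frac{w_{\max}}{w_{\min}}.$$

## VII. CONCLUSION

Under the assumptions of Section III and a step size $a/K^2$, the stability and convergence theorems for CBP_QDS both follow from the drift inequality (7). The weights enter only through the fraction of the maximum weight that the scheduler achieves, and the queues never have to be compared with Lagrange multipliers. We have not addressed whether the dependence on $w_{\min}/w_{\max}$ in Theorem 2(c) is tight.

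## APPENDIX A: PROOF OF PROPOSITION 1

*Proof:* The maximization defining $D$ separates in $\lambda$ and $\mu$. With $q=q(t)$,

$$\varepsilon(t)=\Big\{\max_{\lambda\in X}\big[KU(\lambda)-wq\cdot\lambda\big]-\big[KU(\lambda(t))-wq\cdot\lambda(t)\big]\Big\}+w\big\{h(q)-q\cdot s(t)\big\}.\tag{12}$$

Both braces are nonnegative. By (2), the first is at most $K\Delta+wC\|q\|$. By Lemma 1 and (2), the second is at most $(1-\rho)C\|q\|$. Theorem 1 now gives the bound on $\varepsilon$.

By (2), $D$ is a maximum of affine functions with slopes of norm at most $wC$, so it is $wC$-Lipschitz. Choosing $\lambda=\ell$ and using (3), (6), and Lemma 1,

$$D(p)\ge KU(\ell)+w(1-\theta)\eta\|p\|.$$

Thus $D$ attains its minimum and has compact level sets. Also $D^*\le D(0)=KU(\ell)+K\Delta$. The level set in (11), which contains $\mathcal P^*$, therefore lies in the ball of radius $(K\Delta+\delta)/(w(1-\theta)\eta)$ about the origin. This gives the upper bound on $\xi$.

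Finally, $D$ is continuous and unbounded on the orthant, so $D(p)=D^*+\delta$ for some $p\ge0$. The Lipschitz bound gives $\delta\le wC\operatorname{dist}(p,\mathcal P^*)\le wC\xi$. ∎

## APPENDIX B: PROOF OF THEOREM 2

*Proof:* For $x\in X$, let $e(x)=\limsup_{t\to\infty}w\,q(t)\cdot(x-s(t))$, which is finite by Theorem 1. Sum (7) over $t=1,\dots,T$, use $V_x(T)\ge0$, and divide by $KT$. This gives

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}U(\lambda(t))\ \ge\ U(x)-\frac{B+e(x)}K.\tag{13}$$

Let $\bar\lambda_T\in X$ and $\bar\mu_T\in\mathcal M$ be the averages of $\lambda(t)$ and $\tilde\mu(t)$ over $0\le t<T$. Summing the left inequality of (1) yields

$$\bar\lambda_T\le s(\bar\mu_T)+\frac{q(T)-q(0)}{T}.$$

The last term tends to zero by Theorem 1. Since $X$ and $\mathcal M$ are compact, every cluster point of $\bar\lambda_T$ lies in $X\cap\Lambda$. By (4), $\limsup_T\nabla U(\lambda^*)\cdot(\bar\lambda_T-\lambda^*)\le0$.

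Strong concavity gives, in every slot,

$$\frac m2\|\lambda(t)-\lambda^*\|^2\le U(\lambda^*)-U(\lambda(t))+\nabla U(\lambda^*)\cdot(\lambda(t)-\lambda^*).$$

Averaging over $t$ and applying (13), we obtain

$$\frac m2\,E\ \le\ U(\lambda^*)-U(x)+\frac{B+e(x)}K\qquad\text{for every }x\in X.\tag{14}$$

(a) Take $x=\lambda^*$. By (6) and (12),

$$w\,q(t)\cdot(\lambda^*-s(t))\le w\big[h(q(t))-q(t)\cdot s(t)\big]\le\varepsilon(t).$$

Hence $e(\lambda^*)\le\varepsilon\le\delta\le wC\xi$ by Proposition 1, and (14) gives the claim.

(b) Insert the bound on $\varepsilon$ into the upper bound on $\xi$ in Proposition 1, and use $w\ge w_{\min}$. The dependence on $K$ and on the weights is read off from $\rho$, $B$, and $Q$.

(c) Take $x=(1-\tau)\ell+\tau\lambda^*\in X$ with $\tau=(\rho-\theta)/(1-\theta)\in(0,1]$. Since $(1-\tau)\theta+\tau=\rho$, condition (3) and the convexity of $\Lambda$ give $x\in\rho\Lambda$. For every $x\in X\cap\rho\Lambda$, (6) and Lemma 1 give $e(x)\le0$. By concavity,

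$$U(\lambda^*)-U(x)\le(1-\tau)\Delta=\frac{1-\rho}{1-\theta}\,\Delta .$$

Substituting into (14) completes the proof. ∎
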